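\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\latin}[1]{\textsl{#1}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\title{Random Antibiotics Time Machines have a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An antibiotics time machine is a treatment plan that sends as much of a bacterial population as possible to the wild type.
We ask how many antibiotics it takes to build one when their fitness landscapes on $L$ loci are independent and random.
We show that there is a sharp threshold at $0.7587\ldots$ antibiotics per locus, and we find the limit law of the optimal fraction.
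\end{abstract}
\maketitle

\section{Problem statement and results}
A mutation favored by one antibiotic may be selected against by another.
Mira \latin{et al.}~\cite{Mira} proposed using this to drive a resistant population back to the wild type, and tried it with $15$ antibiotics acting on $4$ loci.
Tran and Yang~\cite{TY} showed that finding the best plan is NP-hard for general transition matrices.
Before searching for a good plan, one would like to know whether to expect one.
How many unrelated antibiotics does it take to reverse evolution at $L$ loci?

The model is as follows.
The genotypes are the vertices of the cube $\{0,1\}^L$, and $\s=(0,\dotsc,0)$ is the wild type.
Each of $K$ antibiotics, or drugs, ranks the genotypes in an independent uniformly random order.
This is the House-of-Cards model~\cite{KL}.
We realize it by independent \defn{levels} $t_k(x)$, uniform on $(0,L)$, where a \emph{smaller} level means that genotype $x$ is fitter under drug~$k$.
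The \defn{degree} $\deg_k(x)$ is the number of neighbors fitter than~$x$.
If it is zero, then $x$ is a \defn{peak} of $k$ and $T_k(x,x)=1$.
Otherwise $T_k(x,y)=1/\deg_k(x)$ for each fitter neighbor~$y$.
These are the transition matrices of the equal probability model of~\cite{Mira}.

A \defn{plan} is a word $w=k_1\dotsm k_N$ with $N\geq1$, and $T_w=T_{k_1}\dotsm T_{k_N}$.
It may depend on the landscapes and may be arbitrarily long. Put
\[
\beta=\sup_w\,\min_x\,T_w(x,\s),\qquad a_N=\max_{|w|=N}T_w(\s,\s).
\]
Thus $\beta$ is the fraction of an unknown population that can be sent to the wild type, and $a_N$ is the objective of~\cite{TY}.
Prepending a drug to $w$ cannot decrease $\min_xT_w(x,\s)$, so $\liminf_N a_N\geq\beta$.

Throughout, $L\to\infty$ and $K/L\to c\in(0,\infty)$, and \defn{whp} means with probability tending to one. Let
\[
c_*=\Big(\sum_{\ell\geq1}\frac1{\ell\cdot\ell!}\Big)^{-1}=0.7587\ldots,
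\]
and let $\theta(c)$ be the largest root in $[0,1)$ of
\begin{equation}\label{eqn:theta}
-\log(1-\theta)=c\int_0^1\frac{\theta(e^z-1)}{1+\theta(e^z-1)}\,\frac{dz}z .
\end{equation}

\begin{thm}\label{thm:threshold}
If $c\leq c_*$, then $\beta\to0$ in probability.
If $c>c_*$, then $1/\beta$ is bounded in probability and $\P(\beta=1)\to\theta(c)>0$.
\end{thm}

For example, $\theta(1)\approx0.22$ and $\theta(2)\approx0.72$.
Theorem~\ref{thm:threshold} is a consequence of our main result, which shows that the optimal fraction is close to $0$ or to the reciprocal of an integer, and that knowing the starting genotype almost never helps.

\begin{thm}\label{thm:main}
There is a random variable $\kappa\in\{1,2,\dotsc,\infty\}$ with $\P(\kappa=1)=\theta(c)$, almost surely infinite for $c\leq c_*$ and almost surely finite for $c>c_*$, such that the following hold for all $\e>0$.
\begin{enumerate}
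\item[(a)] $\beta\to1/\kappa$ in distribution, and $\P(\beta\geq1/M)\to\P(\kappa\leq M)$ for each integer $M\geq1$.
\item[(b)] The number of genotypes $x$ with $\sup_wT_w(x,\s)>\beta+\e$ is bounded in probability.
\item[(c)] Whp, either $\s$ is a peak of some drug, so that $a_N=1$ for all $N$, or
\[\beta\leq\liminf_N a_N\leq\sup_N a_N\leq\beta+\e.\]
\end{enumerate}
\end{thm}

The first alternative in (c) has limiting probability $1-e^{-c}$.

A nearly optimal plan has two stages.
It gathers the population at one exceptional genotype, which takes only $O(L/\log L)$ drugs.
It then carries the population to $\s$, making all but a few of its moves from genotypes of degree one.
The threshold is where these forced moves percolate.
On average about $c$ of them leave each genotype, yet $c_*<1$, because a forced move is often followed by another under the same drug.
We construct $\kappa$ in Section~\ref{sec:tree} and prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}.

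\subsection{Related literature}
Kocuk~\cite{Kocuk} and Tuncer and Kocuk~\cite{TK} solve instances of the time machine by integer programming.
Nichol \latin{et al.}~\cite{Nichol} study steering by drug sequences on $15$ empirical landscapes.
Alternation between two correlated random landscapes is studied in \cite{MMW,WD}.
Rigorous thresholds for House-of-Cards landscapes are known in accessibility percolation, which asks whether one landscape contains an uphill path; see~\cite{Krug}.
Such a path may carry a negligible part of the population.
We know of no earlier threshold for steering a population with many landscapes.

In the language of automata, $\beta=1$ says that a probabilistic automaton can be synchronized to a given state in the limit.
Berlinkov~\cite{Ber} proved that two letters suffice whp to synchronize a random deterministic automaton.
For general probabilistic automata, it is undecidable whether a target set can be reached with probability arbitrarily close to one~\cite{GO}.
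Kileel asked when $a_N$ converges~\cite{TY}.
Part (c) shows that for random landscapes $\limsup_N a_N-\liminf_N a_N$ tends to zero in probability.

We borrow two methods.
The local limit in Section~\ref{sec:tree} is in the spirit of Aldous and Steele~\cite{AS}.
Lemma~\ref{lem:giant} uses a second moment over random paths, as in \cite{BPP,CD}.
It replaces the giant component theorem for the cube~\cite{AKS}, which does not apply because forced moves are directed and dependent.

\subsection{Open problems}
We leave two questions.
\begin{enumerate}
\item How long must a nearly optimal plan be? What happens to the threshold if the length is limited to a polynomial in~$L$?
\item In the correlated probability model of~\cite{Mira}, transitions are weighted by fitness gains. The forced moves are the same, but our upper bound uses equal weights. What is the limit law of $\beta$ there?
\end{enumerate}

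\section{Tree construction}\label{sec:tree}
The \defn{Poisson tree} with parameter $c$ is generated from a root by the following independent choices.
Every node has its \defn{own} drugs, distinct from the own drugs of other nodes.
Their levels at that node form a Poisson process of rate $c$ on $(0,\infty)$.
A node other than the root also has one \defn{inherited} drug.
For each of its drugs $k$, own or inherited, a node has \defn{$k$-children}.
They inherit $k$, and their $k$-levels form a Poisson process of rate $1$ on $(0,\infty)$.

The $k$-neighbors of a node are its $k$-children, together with its parent if $k$ is inherited.
This defines degrees and peaks.
When no drug is named, we mean the inherited one.
A node \defn{feeds} its parent if its level exceeds that of the parent under the same drug.
If every node on the path from $v$ to the root, other than the root, feeds its parent, then the \defn{cost} of $v$ is the product of their degrees.
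Otherwise the cost is infinite.
Let $C_M$ be the set of nodes of cost at most $M$, which includes the root, and put
\[\kappa=\inf\{M: C_M\text{ is infinite}\}.\]

Suppose a node has $k$-level $t$.
It is a peak of $k$ with probability at most $e^{-t}$.
The number of $k$-children of degree at most $M$ that feed it is Poisson with mean
$\int_t^\infty\P(\mathrm{Poisson}(u)<M)\,du$.
Both quantities are bounded and integrable in~$t$.
Hence each node is a peak of finitely many drugs, and is fed by finitely many children of degree at most~$M$.
Given its level and cost, it is fed by none with probability bounded away from zero.
Moreover, the own drugs contributing such a peak or child form a Poisson process of finite mass proportional to~$c$.
So the law of these data, for any fixed number of nodes of $C_M$ in breadth-first order, is continuous in~$c$.

\begin{lem}\label{lem:kappa}
We have $\P(\kappa=1)=\theta(c)$, which is positive exactly when $c>c_*$.
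Almost surely, $\kappa$ is finite if $c>c_*$ and infinite otherwise.
\end{lem}
\begin{proof}
Give a node of $k$-level $t$ the mark $z=e^{-t}$.
The marks of the $k$-children of degree one that feed it form a Poisson process of rate $1$ on $(0,z)$.
Iterating with the same drug gives a Yule process run for time $z$, whose size is geometric with mean~$e^z$.
So the number $Y$ of descendants obtained satisfies
\[\E Y=e^z-1,\qquad \E(1-\theta)^Y=\frac1{1+\theta(e^z-1)}.\]
Regard the descendants so obtained from all own drugs of a node as its offspring.
This makes $C_1$ a Galton--Watson process.
The marks of the own drugs have intensity $c\,dz/z$ on $(0,1)$.
Thus the survival probability is the largest root of \eqref{eqn:theta}, and the mean offspring number is
$c\int_0^1(e^z-1)\,dz/z=c/c_*$.

If $c>c_*$, then each of the infinitely many children feeding the root starts a surviving copy of this process independently with probability $\theta(c)$.
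Hence $\kappa<\infty$.
If $c\leq c_*$, then only finitely many nodes lead to any given node by moves of degree one.
A path of cost at most $M$ has at most $\log_2M$ other moves, so $C_M$ is finite.
\end{proof}

We now compare the tree with the cube. Set
\[A=L^{1/100},\]
and call a pair $(x,k)$ \defn{elite} if $t_k(x)\leq A$.
To \defn{scan} $(x,k)$ is to ask which neighbors of $x$ are elite for~$k$.
The level of a pair is revealed only when it is found to be elite.
Scanning an elite pair determines its degree.

Fix $M$ and $r$.
The \defn{exploration} keeps a queue, which initially contains~$\s$.
To process the first genotype $y$ in the queue, we
\begin{enumerate}
\item[(i)] ask which drugs $k$ are elite at $y$;
\item[(ii)] scan each of these pairs $(y,k)$, unless it was scanned before;
\item[(iii)] scan $(x,k)$ for each elite $k$-child $x$ of $y$, that is, each neighbor elite for $k$ other than the parent of~$y$.
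\end{enumerate}
We then remove $y$ and append its children of cost at most~$M$.
At most $r$ genotypes are processed.
The same procedure applies to the Poisson tree.
Since $A\to\infty$, it there agrees whp with breadth-first search of~$C_M$.

\begin{lem}\label{lem:couple}
The explorations of the cube and of the Poisson tree with parameter $K/L$ can be coupled so that whp they find isomorphic configurations with the same levels, at most $A^4$ elite pairs are found, and the edges along which genotypes are found all change different loci.
In particular, the genotypes found induce a tree $Z$ in the cube.
\end{lem}
\begin{proof}
In the Poisson tree the expected number of pairs found is $O(A^3)$, so we may abandon the coupling if it exceeds~$A^4$.
Suppose the coupling has succeeded so far, and consider the next step (i) or scan.
Call a question stale if it concerns a drug already found, in step (i), or a locus already used, in a scan.
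There are $O(A^4)$ stale questions.
Those answered positively before concern only the inherited drug or the edge to the parent.
Those not asked before give a positive answer with total probability $O(A^5/L)$.

The other questions have never been asked.
Their number of positive answers is binomial, and is within $O(A^5/L)$ in total variation of the Poisson number in the tree.
In both cases the new levels are independent and uniform on $(0,A)$.
Summing over $O(A^4)$ steps gives a failure probability of $O(A^9/L)$.
\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}
Let $F(\alpha,r)$ be the following event: there is a set $C$ of at most $r$ genotypes such that $\sup_wT_w(x,\s)\leq\alpha$ for all $x\notin C$, and also for $x=\s$ unless $\s$ is a peak of some drug.
We prove two bounds, for fixed integers $M,r\geq1$ and fixed $\e>0$.

\begin{prop}\label{prop:lower}
$\liminf_L\P(\beta\geq1/M)\geq\P(\kappa\leq M)$.
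\end{prop}

\begin{prop}\label{prop:upper}
$\liminf_L\P\big(F(\frac1{M+1}+\e,r)\big)\geq\P(|C_M|\leq r)$.
\end{prop}

Together with Lemma~\ref{lem:kappa}, these imply Theorem~\ref{thm:main}.
Indeed, $F(\alpha,r)$ forces $\beta\leq\alpha$ for large $L$, and $\P(|C_M|\leq r)\to\P(\kappa>M)$ as $r\to\infty$.
This gives (a), and also (b) and (c) when $c\leq c_*$.
When $c>c_*$, the event $\{\beta\geq1/M\}\cap F(1/M+\e,r)$ has probability at least
$\P(\kappa\leq M)+\P(\kappa\geq M)-1=\P(\kappa=M)$
in the limit as $L\to\infty$ and then $r\to\infty$.
Any finite number of these events are disjoint for small $\e$, and $\sum_M\P(\kappa=M)=1$. This gives (b) and (c).

\subsection{The lower bound}
We first gather the population.
Let $H=\lceil(L+\sqrt L)/\log_2L\rceil$.

\begin{lem}\label{lem:gather}
Fix $B$, and let $Y$ be a deterministic set of at least $2^L/L^B$ genotypes.
Given $2H$ random drugs, whp there is $z\in Y$ with $\sup_w\min_xT_w(x,z)=1$.
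\end{lem}
\begin{proof}
Choose $Y'\subseteq Y$ with $|Y'|\geq|Y|/L^2$ and pairwise distances at least~$3$.
A genotype is a peak of a given drug with probability $1/(L+1)$.
So each $z\in Y'$ is independently a peak of exactly $H$ drugs, with probability at least $2^{H-L-2\sqrt L}$.
The number of such $z$ is binomial with mean tending to infinity.
Given that $z$ is a peak of a drug, another genotype is one with probability at most $1/(L-1)$.
So the $H$ drugs of such a $z$ have a second common peak with conditional probability at most $2^L(L-1)^{-H}=o(1)$.
By Markov's inequality, whp some set $D$ of $H$ drugs has a unique common peak $z$, and $z\in Y$.

The next two estimates hold for all $2^{o(L)}$ sets $D$ of $H$ drugs at once.
Call an arc $x\to y$ of the cube blocked if $x$ is fitter than $y$ under every drug in~$D$.
Call $x$ extreme if at least $a=\lceil L/\log L\rceil$ of its outgoing arcs, or at least $a$ of its incoming arcs, are blocked.
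Two extreme genotypes are the centers of disjoint stars with $a-2$ leaves each, in which the center ranks first under all of $D$ or last under all of~$D$.
For a given pair this has probability at most
$4\binom La^2(a-1)^{-2H}=2^{-2L+o(L)}$.
So whp no two extreme genotypes are within distance~$2$.

Next, let $e_i$ be the $i$th unit vector.
For an arc $x\to y$, the $L-1$ parallel arcs $x+e_i\to y+e_i$ are blocked independently with probability~$2^{-H}$.
At least $L/2$ are blocked with probability at most $2^{L-HL/2}$, so whp this happens for no arc.

Consequently, any two adjacent non-extreme genotypes are joined by an unblocked path $x\to x+e_i\to y+e_i\to y$.
The non-extreme genotypes are connected in the cube, since an extreme one can be bypassed through the opposite corner of a square.
Every extreme genotype other than $z$ has an unblocked arc to a non-extreme one.
Finally, $z$ is extreme, so its neighbors are not, and they have unblocked arcs to~$z$.
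Thus $z$ is absorbing and accessible from every genotype for $\bar T=\frac1H\sum_{k\in D}T_k$.
Hence $\sum_x(1-\bar T^N(x,z))\to0$.
This sum is the average of $\sum_x(1-T_w(x,z))$ over $w\in D^N$, which proves the lemma.
\end{proof}

We next show that forced moves reach far enough to supply the set~$Y$.

\begin{lem}\label{lem:giant}
Let $c>c_*$. There is a constant $B=B(c)$ such that the following holds for each fixed~$q$.
Condition on an outcome of the exploration as in Lemma~\ref{lem:couple}, stopped when the queue contains genotypes $y_1,\dotsc,y_q$.
With probability at least $1-B/q-o(1)$, there are at least $2^L/L^B$ genotypes $z$ such that $T_w(z,y_i)=1$ for some $w$ and~$i$.
\end{lem}
\begin{proof}
We use only the $(c+o(1))L$ drugs not found by the exploration.
Their levels are unconditioned, except at the processed genotypes.

\emph{Random paths.}
A \defn{segment} $\sigma$ consists of a drug $k$ and a geodesic $x_0,\dotsc,x_\ell$.
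It is \defn{open} if $T_k(x_i,x_{i-1})=1$ for $1\leq i\leq\ell$.
For fixed $\ell$, this has probability
\begin{equation}\label{eqn:open}
P(\sigma)=L^{-\ell-1}\int_{0<t_0<\dotsb<t_\ell<L}\ \prod_{i=1}^\ell\Big(1-\frac{t_i}L\Big)^{L-O(1)}dt
=\frac{1+o(1)}{\ell\cdot\ell!\,L^{\ell+1}}.
\end{equation}
Choose $J$ so that $\lambda=\sum_{\ell\leq J}1/(\ell\cdot\ell!)$ satisfies $c\lambda>1$.
Choose $m$ with $J(c\lambda)^{-m}<1/5$, and put $\Delta=2Jm+4$, $W=\Delta+12$ and $n=L^5$.

Generate a path $\gamma$, independently of the landscapes, as follows.
It starts at a uniformly chosen $y_i$ and consists of $n$ \defn{blocks} of $m$ segments each.
A segment has length $\ell\leq J$ with probability $1/(\lambda\ell\cdot\ell!)$.
Its drug is uniform among those not used by the previous $W$ segments.
Each step changes a uniform locus among those not changed in the previous $W$ steps.

Given the past, the probability of being at a specified genotype $t$ steps later is
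\begin{equation}\label{eqn:mix}
O(L^{-W})\quad\text{if }t\geq W,\qquad\qquad O(L^{2W}2^{-L})\quad\text{if }t\geq L^3.
\end{equation}
For the first bound, condition on all but the last $W$ steps. These change distinct loci, whose set is then determined.
For the second, condition on all steps except every $(W+1)$st.
At least $L^2$ steps remain. They are independent, and each is uniform on a set missing at most $2W$ loci.
If $2W<|S|<L-2W$, the Fourier coefficient of such a step at the set of loci $S$ has modulus at most $1-2/L$.
There are $O(L^{2W})$ other sets $S$, so Fourier inversion gives the bound.

Call $\gamma$ \defn{good} if any two of its vertices more than $W$ steps apart are at distance more than $\Delta$, and every vertex after the first is at distance at least $2$ from all genotypes of $Z$ other than the start.
Whp the first $W$ steps avoid the loci used in $Z$, so by \eqref{eqn:mix}, $\gamma$ is good whp.
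The conditioning does not affect whether segments of good paths are open.
Two segments \defn{interact} if they have the same drug and lie within distance~$2$.
Otherwise their openness depends on disjoint sets of levels.
In particular, the segments of a good path are open independently.

Averaging over $\gamma$ only, define
\[
X_z=\E_\gamma\Big[\frac{\mathbf 1\{\gamma\text{ is good, ends at $z$, and has all segments open}\}}{\prod_{\sigma\in\gamma}P(\sigma)}\Big],
\qquad X=\sum_zX_z.
\]
Then $\E X=1-o(1)$, and every $z$ with $X_z>0$ is of the required kind. We claim that
\begin{equation}\label{eqn:moments}
\E X^2\leq1+O(1/q)+o(1),\qquad \E\sum_zX_z^2\leq L^{O(1)}2^{-L},
\end{equation}
with constants depending only on~$c$.
The lemma then follows from the inequalities of Chebyshev and Markov, since at least $X^2/\sum_zX_z^2$ of the $X_z$ are positive.

\emph{One segment of a second path.}
Fix a good $\gamma$ and generate an independent path~$\gamma'$.
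A segment $\sigma'$ interacts with at most one segment $\sigma$ of~$\gamma$.
In that case put
\[\rho(\sigma')=\frac{\P(\sigma\text{ and }\sigma'\text{ are open})}{P(\sigma)P(\sigma')},\]
and otherwise put $\rho(\sigma')=1$.
Extend $\rho$ multiplicatively to blocks and paths.
When both paths are good, the interactions form a matching.
So it suffices to prove the bounds \eqref{eqn:moments} for $\E\rho(\gamma')$ and for $\E[\rho(\gamma');\gamma'\text{ ends where $\gamma$ ends}]$ respectively, uniformly in~$\gamma$.

If $\sigma$ and $\sigma'$ interact and are both open, then the least fit vertex of $\sigma\cup\sigma'$ has degree one.
Its $L-O(1)$ neighbors outside $\sigma\cup\sigma'$ then rank below all of $\sigma\cup\sigma'$.
This has probability $O(L^{-|\sigma\cup\sigma'|})$, where we count vertices.
Hence $\rho(\sigma')=O(L^{|\sigma\cap\sigma'|})$.

Call $\sigma'$ a \defn{copy} if it is a subpath of a segment of $\gamma$, with the same drug and direction.
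Given the past of $\gamma'$, its next segment satisfies the following.
\begin{enumerate}
\item $\E\rho=O(1)$.
\item If it starts off $\gamma$, then $\E[\rho;\text{it interacts or ends on }\gamma]=O(1/L)$.
\item $\E[\rho;\text{it ends on $\gamma$ and is not a copy}]=O(1/L)$.
\item Each possible copy contributes $(1+o(1))/(c\lambda)$ to $\E\rho$.
\end{enumerate}
To see this, note that each step lands on $\gamma$ with probability $O(1/L)$, and only $O(1)$ drugs allow an interaction.
So the event that $\sigma'$ interacts and has exactly $v$ non-initial vertices on $\gamma$ has probability $O(L^{-v-1})$.
On this event $|\sigma\cap\sigma'|\leq v+1$, with equality only if $\sigma'$ starts on $\sigma$ and meets $\gamma$ only in~$\sigma$.
This proves (1) and (2), and reduces (3) to the case where both ends of $\sigma'$ lie on~$\sigma$.
There are $O(1)$ such segments, each chosen with probability $O(L^{-|\sigma'|})$.
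They contribute $O(1/L)$ unless $\sigma'\subseteq\sigma$, and a reversed subpath has $\rho=0$.
This proves (3).
A copy has $\rho=1/P(\sigma')$, so (4) follows from \eqref{eqn:open}.

\emph{The whole second path.}
Call a block a \defn{contact} if one of its segments interacts with a segment of $\gamma$, or if it ends on~$\gamma$.
Other blocks have $\rho=1$.
By (1), every block satisfies $\E\rho\leq B_0$ given the past, for a constant $B_0\geq1$.

Suppose a block starts on~$\gamma$.
Consecutive drugs differ, so there are at most $J$ ways for it to consist entirely of copies.
In any other block ending on $\gamma$, the last segment that is not a copy ends on~$\gamma$.
By (1), (3) and (4), we get $\E[\rho;\text{the block ends on }\gamma]\leq1/4$ for large~$L$.

Suppose a block starts off~$\gamma$.
Applying (2) to its first segment that interacts or ends on $\gamma$ gives $\E[\rho;\text{it is a contact}]=O(1/L)$.
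It cannot be a contact unless it starts within distance $\Delta$ of~$\gamma$.
By \eqref{eqn:mix}, given any past, the expected number of later blocks starting that close is at most $W+1+O(n^2L^{\Delta-W})=O(1)$.
So, starting off $\gamma$, the expected value of $\rho$ at the next contact is $O(1/L)$, where we count zero if there is none.

Give a contact the weight $1$ if it ends on $\gamma$, and $\delta=1/(20B_0)$ otherwise.
The expectation of $\rho$ times the weight at the next contact is at most $1/3$ from a start on $\gamma$, and is $O(1/L)\leq\delta/3$ from a start off~$\gamma$.
Let $\Pi_g$ be the product of $\rho$ over the first $g$ contacts, or zero if there are fewer.
Then $\E\Pi_g\leq3^{-g}/\delta$.
If $\gamma'$ starts off $\gamma$, which has probability $1-1/q$, then $\E\Pi_g=O(3^{-g}/L)$ for $g\geq1$.
Since $\rho(\gamma')\leq1+\sum_{g\geq1}\Pi_g$, the first bound in \eqref{eqn:moments} follows.

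If the two paths end at the same genotype, then the last block is a contact.
So either there are at least $L^2$ contacts, or some contact is immediately preceded by $L^3$ non-contacts.
The first case contributes $O(3^{-L^2})$.
In the second case, the second bound in \eqref{eqn:mix} replaces the factor for that contact by $L^{O(1)}2^{-L}$.
Summing over its index and the total number $g$ of contacts gives $\sum_g g3^{-g}L^{O(1)}2^{-L}$.
This proves \eqref{eqn:moments}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume $c>c_*$.
Set aside $2H=o(L)$ drugs, and explore with the others.
In the Poisson tree, each queued node adds nothing to the queue with probability bounded away from zero.
So if $C_M$ is infinite, the length of the queue is almost surely unbounded.
Given $q$, take $r$ large.
By Lemma~\ref{lem:couple} and continuity in $c$, the queue in the cube reaches length at least $q$ with probability at least $\P(\kappa\leq M)-1/q-o(1)$.

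Lemma~\ref{lem:giant} then provides a set $Y$ that is independent of the drugs set aside.
By Lemma~\ref{lem:gather}, these drugs whp gather an arbitrarily large fraction of the population at some $z\in Y$.
Forced moves carry it to some~$y_i$.
As $y_i$ has cost at most $M$, the drugs along its path in $Z$ send at least $1/M$ of it to~$\s$.
Now let $q\to\infty$.
\end{proof}

\subsection{Steering with few drugs}
For the upper bound, we must rule out plans that let bacteria trickle into $\s$ over a very long time.
Only a bounded number of drugs can hold bacteria near~$\s$.
We show that these cannot fetch bacteria from far away, even if each bacterium is observed and treated separately.

Fix $j$ and a set $D$ of $j$ drugs.
A \defn{rule} assigns a drug of $D$ to each genotype, and so defines a Markov chain for one bacterium.
A genotype is \defn{elite} if it is elite for some drug in $D$, and \defn{doubly elite} if it is elite for at least two.
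A move from $x$ under $k\in D$ is \defn{narrow} if $(x,k)$ is elite.
Otherwise the move and the pair $(x,k)$ are \defn{wide}.
Both ends of a narrow move under $k$ are elite for~$k$.

Write $|x|$ for the distance from $x$ to $\s$, and $B_t=\{x:|x|\leq t\}$. Set
\[p=100(j+4),\quad b=400(p+2),\quad R_0=\lceil\log L\rceil,\quad R_{i+1}=R_i^7,\quad R=R_{b+1}.\]
The radii we use are bounded by a power of $\log L$, and $|B_{R_i}|\leq e^{2R_i^2}$.
An event is \defn{overwhelming} if its failure probability is smaller than every negative power of~$L$.
Such an event holds whp for all choices of $D$ at once.
By the Chernoff bound, it is overwhelming that
\begin{equation}\label{eqn:deg}
\deg_k(x)\geq A/2\quad\text{for every $x\in B_R$ and every drug $k$ not elite at $x$.}
\end{equation}

\begin{lem}\label{lem:narrow}
The following is overwhelming.
Under every rule, a bacterium starting at $|x|=R_{i+1}$, where $0\leq i<b$, reaches $B_{R_i}$ by narrow moves alone with probability at most $1/L$.
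One starting in $B_{R_b}$ leaves $B_R$ by narrow moves alone with probability at most $1/L$.
\end{lem}
\begin{proof}
Stop the bacterium just before its first wide move.
Let $v_0=x,v_1,\dotsc$ be the distinct genotypes it visits, in order of first visit.
Given the landscapes, let $\pi_n(x,y)$ be the maximum over rules of the probability that $v_n=y$.
We claim that
\begin{equation}\label{eqn:pi}
\E\sum_y\pi_n(x,y)\leq e^{-n^{1/3}}\qquad\text{for }\log^6L\leq n\leq R_{b+2}.
\end{equation}
By translation invariance, the same bound then holds for $\E\sum_x\pi_n(x,y)$.
The two probabilities in the lemma are at most
\[
\sum_{y\in B_{R_i}}\ \sum_{R_{i+1}/2\leq n\leq R_{b+2}}\pi_n(x,y)+\sum_y\pi_{R_{b+2}}(x,y)
\qquad\text{and}\qquad
\sum_y\pi_{\lceil R/2\rceil}(x,y).
\]
Sum these over $x\in B_R$ and over $x\in B_{R_b}$ respectively.
The expectations are $\exp(-\Omega(\log^{7/3}L))$, so Markov's inequality gives the lemma.

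To prove \eqref{eqn:pi}, consider the random rule that picks, independently at each elite genotype, a uniform drug elite there.
A narrow trajectory up to its arrival at $v_n$ is at most $j^g$ times as likely under any fixed rule as under the random rule, where $g$ is the number of doubly elite genotypes among $v_0,\dotsc,v_{n-1}$.
So it suffices to bound $\E[j^g;v_n\text{ exists}]$ under the random rule, averaged over the landscapes.

Reveal the $D$-levels of $v_0$.
On the first visit to $v_i$, for $i<n$, reveal those of its unrevealed neighbors.
Give each newly revealed elite genotype a \defn{label}, namely the locus at which it differs from~$v_i$.
Call it an \defn{accident} if it is doubly elite or its label has occurred before.
Let $a$ be the number of accidents, so $g\leq\min(a+1,n)$.

Except with probability $ne^{-\Omega(A)}$, each visit reveals at most $2jA$ elite genotypes.
While this holds, the conditional probabilities of accidents sum to at most
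\[n\big(2njA\cdot jA/L+L(jA/L)^2\big)\leq L^{-1/2}.\]
Hence, with $h=\lceil n^{1/3}\rceil$,
\begin{equation}\label{eqn:many}
\E[j^g;a\geq h]\leq\sum_{i\geq h}j^{i+1}L^{-i/2}+j^nne^{-\Omega(A)}.
\end{equation}

For $i\geq1$, call $v_i$ \defn{plain} if it is not doubly elite and, on the first arrival there, no other revealed genotype has its label.
At most $2a$ of $v_1,\dotsc,v_{n-1}$ are not plain.
Every revealed elite genotype is reached from $v_0$ by a chain of labeled genotypes, each revealed from the one before.
So, on arrival, a plain $v_i$ is the only revealed elite genotype that differs from $v_0$ at its label.
Its only revealed elite neighbor is therefore the one the bacterium came from.
That neighbor is less fit under the only drug elite at~$v_i$.

Thus all fitter neighbors of a plain $v_i$ are unrevealed.
If $v_i$ has level $t$, the bacterium moves on with probability at most~$t$.
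If it does, it arrives at $v_{i+1}$, whose level is uniform on $(0,t)$.
It follows that $v_i,\dotsc,v_{i+\ell}$ are all plain and $v_{i+\ell+1}$ exists with probability at most $A2^{-\ell}$.
If $a<h$ and $v_n$ exists, there is such a run with $\ell\geq n/(3h)$. So
\[\E[j^g;a<h,\ v_n\text{ exists}]\leq j^hnA2^{-n/(3h)}.\]
Together with \eqref{eqn:many}, this proves \eqref{eqn:pi}.
\end{proof}

We will twice use a counting remark.
Consider a path whose ends lie in a given subcube and whose $\ell\geq1$ inner vertices are distinct.
Suppose it is not of the form $x,z,x$. Then
\begin{equation}\label{eqn:ear}
\text{it changes at most $2\ell/3$ of the loci that are fixed in the subcube.}
\end{equation}
Indeed, each such locus is changed at least twice in the $\ell+1$ steps.
If the ends differ, some step changes another locus, which gives the bound $\ell/2$.
If they coincide, then $\ell\geq3$ and $(\ell+1)/2\leq2\ell/3$.

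\begin{lem}\label{lem:wide}
The following is overwhelming.
There is no self-avoiding path of $10R$ elite genotypes in~$B_R$.
For every wide pair $(x,k)$ with $x\in B_R$, a bacterium that moves from $x$ under $k$ and then follows any rule visits $B_{|x|}$ again before leaving $B_R$ with probability at most $A^{-1/3}$.
\end{lem}
\begin{proof}
A path of $\ell$ vertices in $B_R$ has at most $(\ell+R)/2$ steps away from $\s$, and each other step has at most $R$ choices.
For $\ell=10R$, the expected number of self-avoiding elite paths is therefore at most
$|B_R|(2R)^\ell L^{(\ell+R)/2}(jA/L)^\ell\leq L^{-3R}$.
Assume there are none, and assume \eqref{eqn:deg}.

Call a $k$-fitter neighbor $z$ of $x$ \defn{bad} if $|z|<|x|$, or if some sequence of narrow moves within $B_R$ leads from $z$ to~$B_{|x|}$.
We claim it is overwhelming that, for each wide pair in $B_R$, the proportion of fitter neighbors that are bad is at most $A^{-1/2}$.
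This suffices.
As long as wide moves avoid bad neighbors, the bacterium stays outside $B_{|x|}$, and each wide move starts farther from $\s$ than the last.
So the probability in question is at most $(R+1)A^{-1/2}\leq A^{-1/3}$.

At most $R$ neighbors have $|z|<|x|$.
Given the landscape of $k$, each fitter neighbor is independently elite for another drug of $D$ with probability at most $jA/L$.
By the Chernoff bound and \eqref{eqn:deg}, it is overwhelming that these make up a proportion at most $A^{-2/3}$, for all wide pairs in~$B_R$.
Each remaining bad $z$ has $|z|>|x|$ and starts a self-avoiding elite path within $B_R$ to $B_{|x|}$.
This path is not the single step $z\to x$, since that step would need a drug other than $k$ elite at~$z$.

Suppose there are more than $100R^2$ such~$z$.
Construct $10R$ pieces in turn.
Each starts at $x$, steps to such a $z$ lying on no earlier piece, and follows the path of $z$ until it first meets $B_{|x|}$ or an earlier piece.
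Consider a piece with $\ell\geq1$ new vertices.
Call a locus old if $x$ or an earlier piece has a $1$ there. There are $O(R^2)$ old loci.
If the piece ends at $x$ or on an earlier piece, it changes at most $2\ell/3$ other loci, by \eqref{eqn:ear}.
Otherwise it has $\ell$ steps, half of them away from $\s$, and changes at most $\ell/2$ other loci.
So there are at most $O(R^2)^{\ell+1}L^{2\ell/3}$ choices for the piece.
All new vertices are elite.
The expected number of such systems of pieces, over all $x$, is thus at most
\[|B_R|\Big(\sum_{\ell\geq1}O(R^2)^{\ell+1}L^{2\ell/3}(jA/L)^\ell\Big)^{10R}\leq|B_R|L^{-3R}\leq L^{-R}.\]
So it is overwhelming that the proportion of bad neighbors is always at most
$A^{-2/3}+2(R+100R^2)/A\leq A^{-1/2}$.
\end{proof}

A \defn{trap} is a common peak of all drugs in~$D$.

\begin{lem}\label{lem:trap}
The following is overwhelming.
For every wide pair $(x,k)$ with $x\in B_R$, a bacterium that moves from $x$ under $k$ and then follows any rule is at a trap after $p+1$ moves with probability at least $L^{-p-1}$.
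\end{lem}
\begin{proof}
Split the first $L-1$ loci into $p$ groups of nearly equal size.
Consider the paths $x=x_0,x_1,\dotsc,x_p$ whose $i$th step changes a locus in the $i$th group.
They form a tree with distinct vertices.
Call such a path admissible if, for $1\leq i\leq p$, the numbers $t_k(x_i)/A$ and $t_{k'}(x_i)/L$, for $k'\in D\setminus\{k\}$, all lie in $(2^{-i},2^{1-i})$.
Each partial path has a binomial number of admissible extensions, with mean $\Theta(A)$.
So, with probability $1-e^{-\Omega(A)}$, there are $\Omega(A^p)=\Omega(L^{j+4})$ admissible paths.

Choose $\Omega(L^{j+2})$ of their endpoints at pairwise distances at least $3$, and change the last locus of each.
Each resulting genotype $x_{p+1}$ has, independently and with probability $\Omega(L^{-j})$, the following property: all its $D$-levels are below $1$, and all those of its neighbors other than $x_p$ are above~$1$.
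It is then a trap.
So, with probability $1-e^{-\Omega(A)}$, some admissible path extends to a trap.
This allows a union bound over all $(x,k)$.
The first step of the extended path increases fitness under $k$, and each later step does so under every drug in~$D$.
Hence each step is taken with probability at least $1/L$.
\end{proof}

\begin{lem}\label{lem:escape}
The following is overwhelming.
For every rule, the probability $u(x)$ of ever visiting $\s$ from $x$ satisfies $u(x)\leq1/L$ for $x\notin B_R$, and $(T_ku)(x)\leq2A^{-1/3}$ for every wide pair $(x,k)$ with $x\in B_R$.
\end{lem}
\begin{proof}
Assume the conclusions of Lemmas \ref{lem:narrow}--\ref{lem:trap}.
Let $U$ be the maximum of $u$ on the sphere $|x|=R_b$, and start the bacterium at a maximizer.

A passage from distance $R_{i+1}$ to $B_{R_i}$ inside $B_R$ either uses only narrow moves, or contains a wide move from some $x$ followed by a visit to~$B_{|x|}$.
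Applying Lemma~\ref{lem:wide} at the first wide move, we see that the passage has probability at most $1/L+A^{-1/3}\leq2A^{-1/3}$.
So the bacterium visits $\s$ before leaving $B_R$ with probability at most $(2A^{-1/3})^b$.

Otherwise, to visit $\s$ it must leave $B_R$ and come back to the sphere $|x|=R_b$.
It leaves by narrow moves alone with probability at most $1/L$.
If it makes a wide move first, then with probability at least $L^{-p-1}$ it is trapped within $p+1$ moves, and so cannot both leave and come back.
Therefore
\[U\leq(2A^{-1/3})^b+\big(1-\tfrac12L^{-p-1}\big)U.\]
By the choice of $b$, this gives $U\leq1/L$.
Outside $B_R$ we have $u\leq U$.
The last assertion now follows from Lemma~\ref{lem:wide}.
\end{proof}

\subsection{The upper bound}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Explore with all $K$ drugs.
With probability at least $\P(|C_M|\leq r)-o(1)$, the coupling of Lemma~\ref{lem:couple} succeeds and the queue empties.
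We work on this event.
Let $C$ be the set of processed genotypes, and let $C^+\subseteq Z$ consist of $C$ and the elite children feeding its members.
Every genotype in $C^+\setminus C$ has cost at least $M+1$, and every pair found at a genotype of $C^+$ has been scanned.

Let $D$ be the set of drugs under which some member of $C$ is a peak or is fed by a child of degree at most $2r/\e$.
By Section~\ref{sec:tree}, $|D|$ is bounded in probability.
Discarding an event of arbitrarily small probability and enlarging $D$, we may assume that $|D|=j$ is fixed and that $D$ is determined by the exploration.
The preceding lemmas apply whp, since they hold for all sets of $j$ drugs at once.
By \eqref{eqn:deg} and the definition of $D$,
\begin{equation}\label{eqn:flush}
\sum_{y\in C}T_k(x,y)\leq\e/2\qquad\text{for all $x$ and all }k\notin D.
\end{equation}

Given the exploration, the pairs not found are independently elite, each with probability at most $A/L$.
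So whp every elite pair in $Z\times D$ has been found.
Let $G$ be the subgraph of the cube induced by $Z$ and the elite genotypes in~$B_R$.
Since $Z$ induces a tree, a cycle of $G$ meeting $Z$ contains a path with ends in $Z$ and $\ell\geq1$ elite inner vertices outside~$Z$.
By Lemma~\ref{lem:wide}, we may assume $\ell<10R$.
The set $Z$ lies in a subcube of dimension at most $A^4$.
By \eqref{eqn:ear}, the expected number of such paths is at most
\[A^4\sum_{\ell\geq1}(4A^4)^{\ell+1}L^{2\ell/3}(jA/L)^\ell=O(A^{13}L^{-1/3})=o(1).\]
So whp every edge of $G$ meeting $Z$ is a bridge.

An edge $xz$ with $x\in C^+$ cannot be crossed in both directions by narrow moves.
That would need two drugs of $D$ elite at both ends.
Both scans at $x$ would then have found $z$, whereas each edge of the Poisson tree carries one drug.
Consequently, after a narrow move from $x\in C^+$ to any genotype other than its parent, the bacterium cannot reach $\s$ by narrow moves within~$B_R$.
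This includes every narrow move from~$\s$.

A move to the parent can be narrow only under the inherited drug.
So, from $x\in C^+$, narrow moves within $B_R$ reach $\s$ with probability at most the reciprocal of the cost of~$x$.
Also, a narrow move from outside $C$ into $C$ starts in $C^+\setminus C$.

Let $u(x)$ be the largest probability that a bacterium starting at $x$ ever visits $\s$, when drugs from $D$ may be chosen according to its whole history.
In a finite Markov decision process, a single stationary deterministic policy maximizes the probability of reaching a target from every state; see \cite[Chapter~7]{Put}.
So $u$ is attained by a rule.
Apply Lemma~\ref{lem:escape} at the first wide move or the first exit from~$B_R$.
This gives
\begin{equation}\label{eqn:u}
u(x)\leq\frac1{M+1}+2A^{-1/3}\qquad\text{for }x\notin C.
\end{equation}
In the same way, $(T_ku)(\s)\leq2A^{-1/3}$ for every $k\in D$ of which $\s$ is not a peak.

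Now let $w$ be any plan.
If it contains a drug outside $D$, let $k$ be the last one.
By \eqref{eqn:flush} and \eqref{eqn:u}, for every $x$,
\[T_w(x,\s)\leq\max_y\,(T_ku)(y)\leq\frac\e2+\frac1{M+1}+2A^{-1/3}.\]
If $w$ uses only drugs in $D$, then $T_w(x,\s)\leq u(x)$, which is bounded by \eqref{eqn:u} for $x\notin C$.
In this case we also have $T_w(\s,\s)\leq2A^{-1/3}$, unless $\s$ is a peak of the first drug.
Hence $F(\frac1{M+1}+\e,r)$ holds for large~$L$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and with it that of Theorem~\ref{thm:threshold}.

\begin{thebibliography}{MMW21}

\bibitem[AKS82]{AKS}
M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi.
Largest random component of a $k$-cube.
\emph{Combinatorica} 2 (1982), 1--7.

\bibitem[AS04]{AS}
D.~Aldous and J.~M. Steele.
The objective method: probabilistic combinatorial optimization and local weak convergence.
In \emph{Probability on Discrete Structures}, Springer, 2004, 1--72.

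\bibitem[Ber13]{Ber}
M.~V. Berlinkov.
On the probability of being synchronizable.
arXiv:1304.5774.

\bibitem[BPP98]{BPP}
I.~Benjamini, R.~Pemantle, and Y.~Peres.
Unpredictable paths and percolation.
\emph{Ann. Probab.} 26 (1998), 1198--1211.

\bibitem[CD83]{CD}
J.~T. Cox and R.~Durrett.
Oriented percolation in dimensions $d\geq4$: bounds and asymptotic formulas.
\emph{Math. Proc. Cambridge Philos. Soc.} 93 (1983), 151--162.

\bibitem[GO10]{GO}
H.~Gimbert and Y.~Oualhadj.
Probabilistic automata on finite words: decidable and undecidable problems.
In \emph{Proc. ICALP}, 2010.

\bibitem[KL87]{KL}
S.~Kauffman and S.~Levin.
Towards a general theory of adaptive walks on rugged landscapes.
\emph{J. Theoret. Biol.} 128 (1987), 11--45.

\bibitem[Koc20]{Kocuk}
B.~Kocuk.
Optimization problems involving matrix multiplication with applications in material science and biology.
arXiv:2003.04658.

\bibitem[Kru19]{Krug}
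J.~Krug.
Accessibility percolation in random fitness landscapes.
arXiv:1903.11913.

\bibitem[M+14]{Mira}
P.~M. Mira, K.~Crona, D.~Greene, J.~C. Meza, B.~Sturmfels, and M.~Barlow.
Rational design of antibiotic treatment plans.
arXiv:1406.1564.

\bibitem[MMW21]{MMW}
J.~Maltas, D.~M. McNally, and K.~B. Wood.
Evolution in alternating environments with tunable interlandscape correlations.
\emph{Evolution} 75 (2021), 10--24.

\bibitem[N+15]{Nichol}
D.~Nichol, P.~Jeavons, A.~G. Fletcher, R.~A. Bonomo, P.~K. Maini, J.~L. Paul, R.~A. Gatenby, A.~R.~A. Anderson, and J.~G. Scott.
Steering evolution with sequential therapy to prevent the emergence of bacterial antibiotic resistance.
\emph{PLoS Comput. Biol.} 11 (2015), e1004493.

\bibitem[Put94]{Put}
M.~L. Puterman.
\emph{Markov Decision Processes}.
Wiley, 1994.

\bibitem[TK25]{TK}
D.~Tuncer and B.~Kocuk.
Risk-averse antibiotics time machine problem.
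arXiv:2501.10769.

\bibitem[TY15]{TY}
N.~M. Tran and J.~Yang.
Antibiotics time machine is NP-hard.
arXiv:1505.02694.

\bibitem[WD19]{WD}
S.~Wang and L.~Dai.
Evolving generalists via dynamic sculpting of rugged landscapes.
arXiv:1905.01470.

\end{thebibliography}
\end{document}
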